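# Persuasion in the Long Run: Short proofs from one ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko (2025) asks when the one-shot Bayesian persuasion optimum remains optimal against Receivers who may switch to an uninformative model by a Bayes factor rule. We give short, elementary proofs of Ko's main results for two states and two actions, without solving the one-shot problem. If both actions reveal the state, the one-shot optimum beats any given suboptimal structure for a patient Sender. If the Sender strictly prefers a non-revealing action in both states, the one-shot optimum is optimal at every discount factor. The third result says that full disclosure wins when the preferred action is revealing, the default action is not, the switching threshold is low and the Sender is patient. As printed, it is false. We prove it when the Receiver strictly prefers the revealing action in one state and the Sender gains at least as much from it there as in the other state. This includes the case treated by the original proof. We give an exact criterion for the remaining cases.

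## I. Introduction

Suppose that a seller certifies his products with a fixed test, and that buyers stop heeding the test once its record is poor enough. Letting some bad products pass raises sales today but endangers all later sales. A traffic authority that posts warnings on unpatrolled roads runs no such risk, because a driver who slows down never learns that the warning was empty.

Ko (2025) turns this contrast into three propositions on the long-run performance of the one-shot Bayesian persuasion optimum (the *BP-optimal* structure). We derive all three from one observation. Whenever the state is revealed, the Bayes factor against the Sender is multiplied by

$$\frac{\text{prior probability of the realized state}}{\text{posterior probability of the realized state}}.$$

Our Propositions 1–3 are numbered as in Ko's paper.

When both actions are revealing, these ratios are i.i.d., and one application of Markov's inequality shows that distrust dies out (**Proposition 1**).

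When the Sender prefers a non-revealing action and can induce it, a BP-optimal structure induces the other action only under certainty. The ratio then never exceeds one, so trust is never lost (**Proposition 2**).

In the seller's situation with a low threshold, trust survives only if the first product sold is good. Under any test, long-run sales are therefore at most the frequency of good products, and full disclosure attains that frequency. **Proposition 3** makes the comparison strict for every test that beats full disclosure in one shot. It assumes that buyers strictly want a good product, and that selling one benefits the seller at least as much as selling a bad one.

Ko's proof uses these two assumptions, but the printed statement omits them, and neither can simply be dropped. We therefore prove a corrected statement. **Proposition 4** and the paragraph preceding it determine when the printed conclusion holds and give a counterexample.

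Section II recalls the model, Section III states the results, and Section IV compares the arguments with the original ones. The proofs are in Appendix A.

### *Relevant Literature*

The model and the three results are due to Ko (2025), whose proofs are the only earlier ones we know. The one-shot benchmark is that of Kamenica and Gentzkow (2011), and the switching rule is that of Ba (2021). Best and Quigley (2024) and Arcaklioglu and Eksin (2026) study long-run credibility in different models, in which the Sender cannot commit.

Three ideas in our proofs are borrowed. The square-root estimate for Proposition 1 is the classical bound on testing errors associated with Bhattacharyya (1943) and Chernoff (1952). The argument for Proposition 2 is a case of the principle that an optimal signal induces the Sender's worst action only when the Receiver is certain of that action (Kamenica and Gentzkow, 2011, Proposition 4). The event that the first purchase disappoints is Ko's, who computes its probability for one explicit structure. We prove what we need of each. The only result we quote beyond elementary probability is Ville's inequality, and it is used only for the counterexample.

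## II. Model

### *A. Setup*

States $\omega_t\in\{\omega^1,\omega^2\}$, $t=1,2,\dots$, are i.i.d. with a full-support prior $\mu_0$. A belief written without an argument is the probability of $\omega^1$. In each period a new Receiver takes an action $a_t\in\{a^1,a^2\}$. She gets $u(\omega_t,a_t)$ and the Sender gets $v(\omega_t,a_t)$. At belief $\mu$ she takes a best reply $a^*(\mu)$, with ties resolved in the Sender's favor.

The Sender commits once to an *information structure* $P$, that is, to distributions $p(\cdot\mid\omega)$ on a finite set of signals. The pairs $(\omega_t,s_t)$ are thus i.i.d., and $\Pr$ always refers to their true law. We discard signals of probability zero and write $\mu_s$ for the posterior after $s$.

The *alternative* $\hat P$ sends $s$ with probability $\Pr(s)$ in both states. A Receiver who perceives $P$ takes $a^*(\mu_{s_t})$. One who perceives $\hat P$ takes $a^*(\mu_0)$.

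### *B. Observation and History*

Receivers see all past signals, actions and Receiver utilities. An action $a$ is *revealing* if $u(\omega^1,a)\ne u(\omega^2,a)$, and *non-revealing* otherwise. The observation of period $t$ is therefore $(s_t,\omega_t)$ if $a_t$ is revealing, and $s_t$ alone if it is not.

### *C. Switching and Persistence*

The Bayes factor $\lambda_t$ is the likelihood of the observations before period $t$ under $\hat P$, divided by their likelihood under $P$. In particular, $\lambda_1=1$.

Fix a threshold $\alpha\ge1$. The first Receiver perceives $P$. At the start of period $t$, perception moves from $P$ to $\hat P$ if $\lambda_t>\alpha$, and from $\hat P$ to $P$ if $\lambda_t<1/\alpha$. Let $q_t$ be the probability that $P$ is perceived in period $t$. We say that $P$ *persists* if $q_t=1$ for all $t$.

### *D. Sender's Problem*

Let $V(P)$ be the Sender's expected period payoff when $P$ is perceived. When $\hat P$ is perceived he gets the no-disclosure payoff $V_0=\mathbb E\,v(\omega,a^*(\mu_0))$. A structure is *BP-optimal* if it maximizes $V$, and $V^*$ denotes the maximum.

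With discount factor $\delta\in(0,1)$, the Sender maximizes

$$W(P)=V_0+\big(V(P)-V_0\big)\,(1-\delta)\sum_{t\ge1}\delta^{t-1}q_t. \tag{1}$$

This is Ko's lifetime utility multiplied by $1-\delta$. Since no disclosure is feasible,

$$W(P)\le\max\{V_0,V(P)\}\le V^*. \tag{2}$$

We will use the fact that if $x_t\to x$, then the discounted average $(1-\delta)\sum_t\delta^{t-1}x_t$ tends to $x$ as $\delta\to1$.

## III. Analyses

### *A. The prior-to-posterior ratio*

The observation $(s,\omega)$ has likelihood $\Pr(s)\mu_0(\omega)$ under $\hat P$ and $\Pr(s)\mu_s(\omega)$ under $P$. The observation $s$ has likelihood $\Pr(s)$ under both. Hence

$$\frac{\lambda_{t+1}}{\lambda_t}=\begin{cases}R_t:=\dfrac{\mu_0(\omega_t)}{\mu_{s_t}(\omega_t)}&\text{if $a_t$ is revealing,}\\[2mm] 1&\text{otherwise.}\end{cases} \tag{3}$$

**Lemma 1.** Suppose that every signal $s$ for which $a^*(\mu_s)$ is revealing identifies the state. Then $P$ persists for every $\alpha\geq1$.

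In particular, full disclosure $P_f$ persists, so $W(P_f)=V(P_f)$. No disclosure also persists, because it has $R_t=1$. By (2), either one is optimal in the long run whenever it is BP-optimal.

### *B. When both actions are revealing*

**Proposition 1.** Suppose that both actions are revealing, and fix $\alpha\ge1$. Then $q_t\to1$ for every structure. If $P$ is BP-optimal and $P'$ is not, then $W(P)>W(P')$ for all $\delta$ sufficiently close to $1$.

**Remark 1.** The proof applies unchanged to finitely many states and actions, provided that every action identifies the state.

### *C. When the preferred action is non-revealing*

Suppose that the traffic authority sends a signal after which drivers speed, although the road may be patrolled. It would do better to tell them the truth instead, since some would then slow down. At an optimum, drivers therefore speed only when they know that there is no patrol, and they are never surprised.

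**Proposition 2.** Suppose that the action $a$ is non-revealing, and that the Sender strictly prefers it to the other action in both states. Then every BP-optimal structure maximizes $W$, for all $\delta\in(0,1)$ and all $\alpha\ge1$.

### *D. When the preferred action is revealing*

In Ko's seller–buyer example a product is good with probability $0.3$, and a buyer purchases at posteriors of at least $0.5$. By (3), a bad purchase multiplies the Bayes factor by at least $0.7/0.5=1.4$ under any test. If $\alpha<1.4$, a bad first purchase ends trade. If the test sells with probability $e$, the first purchase is good with probability at most $0.3/e$. Long-run sales are thus at most $0.3$, which is what full disclosure yields.

For the general statement, let

$$g_i=v(\omega^i,a^1)-v(\omega^i,a^2)$$

be the Sender's gain from $a^1$ in state $\omega^i$.

**Proposition 3.** Suppose that:

(i) $a^1$ is revealing and $a^2$ is non-revealing;

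(ii) $a^*(\mu_0)=a^2$ and $u(\omega^1,a^1)>u(\omega^1,a^2)$;

(iii) $g_1\ge g_2>0$.

Let $\mu^*\in(\mu_0,1)$ be the belief at which the Receiver is indifferent, and put $r=(1-\mu_0)/(1-\mu^*)>1$. Then for every structure $P$ with $V(P)>V(P_f)$ there is $\hat\delta\in(0,1)$ such that

$$W(P_f)>W(P)\qquad\text{for all }\alpha\in[1,r)\text{ and all }\delta>\hat\delta.$$

Every BP-optimal structure satisfies $V(P)>V(P_f)$.

Thus any $\hat\alpha\in(1,r)$ serves as the cutoff in Ko's statement. Since $P$ need not be BP-optimal, we also obtain an optimality result.

**Corollary 1.** Under (i)–(iii) and for $\alpha<r$, full disclosure maximizes $\lim_{\delta\to1}W(P)$ over all information structures.

#### *Comparison with the printed statement*

Ko's Proposition 3 assumes (i), $a^*(\mu_0)=a^2$, and $v(\omega^1,a^1)=v(\omega^2,a^1)>v(\omega,a^2)$ for both $\omega$. For a BP-optimal $P$, it concludes:

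> **(C)** For some $\hat\alpha>1$ and $\hat\delta\in(0,1)$, we have $W(P_f)>W(P)$ whenever $\alpha\le\hat\alpha$ and $\delta>\hat\delta$.

The proof there also takes $u(\omega^1,a^1)>u(\omega^1,a^2)$, and it evaluates $V_0$ as $v(\omega^2,a^2)$. Under the stated hypotheses, that evaluation is exact only if $g_1=g_2$, and is an upper bound only if $g_1\ge g_2$. Proposition 3 covers both cases, without requiring $v(\cdot,a^1)$ to be constant.

Up to relabeling the states, two cases remain. In the first, the Receiver strictly prefers $a^1$ in neither state. By (i) she is not indifferent in both, so she takes $a^1$ only when certain of a state in which she is indifferent. Full disclosure is then BP-optimal, every structure persists by Lemma 1, and (C) fails.

In the second case, $g_1<g_2$. Ko notes that the conclusion can fail when $v(\cdot,a^1)$ depends on the state. The next result shows that dependence of $v(\cdot,a^2)$ on the state has the same effect.

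**Proposition 4.** Assume (i), (ii) and $g_1,g_2>0$. Let $P$ be BP-optimal, and let $q(\alpha)$ be the probability that no switch ever occurs at threshold $\alpha$.

(a) (C) holds if and only if $q(1)\,(V^*-V_0)<\mu_0g_1$.

(b) Let $u(\omega^1,a^1)=1$, $u(\omega^2,a^1)=-1$ and $u(\cdot,a^2)=0$. If $g_1<g_2$ and

$$\mu_0<\frac{g_2-g_1}{2(g_1+g_2)},$$

then $W(P)>W(P_f)$ for all $\alpha\ge1$ and all $\delta\in(0,1)$.

For example, keep Ko's buyer and the prior $0.3$, and let $v(\cdot,a^1)=5$, $v(\omega^1,a^2)=4$ and $v(\omega^2,a^2)=0$. All the printed hypotheses hold. But $g_1=1$, $g_2=5$ and $0.3<1/3$, so (C) fails. More generally, part (b) shows that, among positive gains, (iii) is the weakest condition on the Sender's payoffs alone under which Proposition 3 holds.

## IV. Discussion

The table lists the steps of the original proofs and what replaces them.

| Result | Ko (2025) | Here |
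|---|---|---|
| Full disclosure persists | Likelihood comparisons for each configuration of actions | The denominator in (3) equals one |
| Proposition 1 | Two supermartingale computations, martingale convergence, Jensen's inequality and the strong law | Markov's inequality for $\sqrt{\lambda_t}$ |
| Proposition 2 | Concavification, the explicit optimum and its likelihoods | Replace one signal by the truth |
| Proposition 3 | The explicit optimum, a geometric series, a tail estimate and monotonicity in $\alpha$ | One survival bound, valid for all $\alpha<r$ and without knowing the structure |

The shorter arguments also avoid two gaps. The original proof of Proposition 1 passes from $q_t\to1$ to $q_t=1$ for large $t$, a step we do not need. The original proof of Proposition 3 derives a weak bound on the survival probability and then uses a strict one. Inequality (6) below supplies the strict bound.

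Corollary 1 bears on the question, explored by simulation in Ko's Appendix B, of how much information a patient seller should give. In that example, full disclosure is optimal in the patient limit for every $\alpha<1.4$. The discount factor $\hat\delta$ in Proposition 3 depends on $P$, so we make no claim that full disclosure is optimal at a fixed $\delta$.

## Appendix A. Proofs

### *A.1: Proof of Lemma 1*

While $P$ is perceived, each multiplier in (3) is $1$ or $\mu_0(\omega_t)$. By induction, $\lambda_t\le1\le\alpha$ for all $t$, and no switch occurs. ∎

### *A.2: Proof of Proposition 1*

By (3), $\lambda_t=R_1\cdots R_{t-1}$, where the $R_\tau$ are i.i.d. and

$$\mathbb E R_1=\sum_s\Pr(s)\sum_{\omega:\,\mu_s(\omega)>0}\mu_0(\omega)\le1.$$

If $R_1=1$ almost surely, no switch occurs. Otherwise $\rho:=\mathbb E\sqrt{R_1}<\mathbb E\,\frac{1+R_1}{2}\le1$. The alternative can be perceived in period $t$ only if $\lambda_t\ge1/\alpha$, so Markov's inequality gives

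$$1-q_t\le\sqrt\alpha\;\mathbb E\sqrt{\lambda_t}=\sqrt\alpha\,\rho^{\,t-1}\to0.$$

This applies to both $P$ and $P'$. By (1), $W(P)-W(P')\to V(P)-V(P')>0$ as $\delta\to1$. ∎

### *A.3: Proof of Proposition 2*

If $a$ is a best reply in neither state, it is never taken, and all structures yield $V_0$. Otherwise, let $\omega$ be a state in which it is a best reply. A Receiver who knows that the state is $\omega$ takes $a$.

Let $P$ be BP-optimal, and let $s$ be a signal that induces the other action. Modify $P$ by announcing the state whenever $s$ is sent. This cannot hurt the Sender, because $s$ induced his worse action, and it strictly raises $V$ if $\mu_s(\omega)>0$. Hence $\mu_s(\omega)=0$, so $s$ identifies the state.

Since $a$ is non-revealing, Lemma 1 shows that $P$ persists. Thus $W(P)=V^*$, which is maximal by (2). ∎

### *A.4: Proof of Proposition 3*

Call a signal *positive* if $\mu_s\ge\mu^*$, that is, if it induces $a^1$ when $P$ is perceived. Call an occurrence of a positive signal *true* in state $\omega^1$ and *false* in state $\omega^2$.

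**Switching is permanent.** Let $M_t$ be the product of the $R_\tau$ over the periods $\tau<t$ with a positive signal. By (3), $\lambda_t=M_t$ up to and including the date of the first switch. From then on Receivers take the non-revealing action $a^2$, so $\lambda_t$ stays above $\alpha$ and they never return. Hence

$$q_t=\Pr(M_1,\dots,M_t\le\alpha). \tag{4}$$

This holds for every structure and does not use $g_1\ge g_2$.

**Period payoffs.** Suppose that $V(P)>V(P_f)$, and let $e$ be the probability of a positive signal. By (iii),

$$\mu_0g_1=V(P_f)-V_0<V(P)-V_0\le e\,g_1, \tag{5}$$

so $e>\mu_0$. Successive positive signals are true independently, each with probability $\theta=\Pr(\omega^1\mid\text{positive})$, and $0<\mu^*\le\theta\le\mu_0/e<1$.

**Survival.** A false positive multiplies $M$ by at least $r$, and a true positive multiplies it by at least $\mu_0$. Choose $k$ with $\mu_0r^k\ge r$. Then $M$ reaches at least $r$ if the first positive is false, and also if the first is true and the next $k$ are false. Therefore $b_t:=\Pr(M_1,\dots,M_t<r)$ decreases to a limit $b$ with

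$$b\le\theta-\theta(1-\theta)^k<\theta. \tag{6}$$

**Comparison.** Choose $\hat\delta$ so that the discounted average of $(b_t)$ is below $\theta$ for all $\delta>\hat\delta$. For every $\alpha<r$, (4) gives $q_t\le b_t$. By (1), (5) and Lemma 1,

$$W(P)-V_0<\theta e\,g_1\le\mu_0g_1=W(P_f)-V_0.$$

Finally, modify $P_f$ by sending the signal of $\omega^1$ also in state $\omega^2$, with a small probability $\varepsilon>0$. That signal stays positive because $\mu^*<1$, and $V$ rises by $(1-\mu_0)\varepsilon g_2$. Hence $V^*>V(P_f)$. ∎

### *A.5: Proof of Corollary 1*

The limit exists because $q_t$ is nonincreasing by (4). If $V(P)>V(P_f)$, apply Proposition 3. Otherwise, (2) and $V_0<V(P_f)$ give $W(P)\le V(P_f)=W(P_f)$. ∎

### *A.6: Proof of Proposition 4*

Equation (4) and the identity $W(P_f)-V_0=\mu_0g_1$ remain valid. By (4), $q_t$ decreases to $q(\alpha)=\Pr(\sup_tM_t\le\alpha)$, which is nondecreasing and right-continuous in $\alpha$. In particular, by (1),

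$$W(P)-V_0\ge q(1)\,(V^*-V_0)\qquad\text{for all }\alpha\text{ and }\delta. \tag{7}$$

(a) If $q(1)(V^*-V_0)\ge\mu_0g_1$, then (7) rules out (C). Otherwise, right-continuity gives $\hat\alpha>1$ with $q(\hat\alpha)(V^*-V_0)<\mu_0g_1$. At the threshold $\hat\alpha$, (1) then yields $W(P)<W(P_f)$ for all $\delta$ close to $1$. Lowering $\alpha$ weakly lowers every $q_t$, and hence $W(P)$. This proves (C).

(b) Here $\mu_0<\mu^*=1/2$. For any structure, let $y_i=\Pr(\omega^i\text{ and a positive signal})$. Its period payoff is $V_0+y_1g_1+y_2g_2$, and $y_2\le y_1\le\mu_0$. Both bounds are attained by sending one signal always in $\omega^1$, and with probability $\mu_0/(1-\mu_0)$ in $\omega^2$. So the BP-optimal $P$ has $y_1=y_2=\mu_0$. It follows that $V^*-V_0=\mu_0(g_1+g_2)$ and that every positive signal has posterior exactly $1/2$.

Successive positive signals thus multiply $M$ by independent factors equal to $2\mu_0$ or $2(1-\mu_0)$, each with probability $1/2$. These factors have mean one. Given that the first positive is true, the values of $M$ after successive positives form a nonnegative martingale that starts at $2\mu_0$.

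The inequality of Ville (1939) states that a nonnegative martingale starting at $x$ ever takes a value of at least $1$ with probability at most $x$. Hence $q(1)\ge\frac12(1-2\mu_0)$. By (7) and the assumed bound on $\mu_0$,

$$W(P)-V_0\ge\Big(\frac12-\mu_0\Big)\mu_0(g_1+g_2)>\mu_0g_1=W(P_f)-V_0.\qquad∎$$
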